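\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\title[A converse to spherical ESPRIT]{A Converse to Spherical ESPRIT:\\
Multipoles, Simple Pencils, and Noncommuting Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Generator ESPRIT fits three coordinate matrices to the angular derivatives
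of an $s$-dimensional space of functions on the sphere. The fit is exact
for the Fourier subspace of a point cloud. We ask which other subspaces fit
exactly, without assuming that the matrices commute. We prove that every
solution on a connected open aperture is a finite sum of multipoles with
centers in $\C^3$. If one linear combination of the matrices has simple
spectrum, then they commute and the subspace is that of a complex point
cloud. On the sphere or a cap, this conclusion is stable with an error
linear in the residual. The constant is not explicit and depends on $s$,
the wavenumber, the aperture, the matrix norms, and the spectral gap.

Full rank of the linear system cannot replace the spectral condition.
Noncommuting solutions of full rank first occur at $s=4$, and at $s=8$ a
simple eigenvalue can report a false target. For the guarded harmonic
system with cutoff $K$, zero residual and simple spectrum still force
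commutativity if the degrees up to $K-3s(s+1)$ have rank $s$. Each real
nonzero target may then carry any combination of spherical Bessel and
Neumann coefficients.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A subspace method returns a list of targets whether or not its input was
produced by point targets. One would therefore like to know what a
successful run says about the input. We study this question for the
whole-sphere generator method of Fannjiang \cite{F}.

Fix $\kappa>0$. For $x\in\C^3$ and distinct points
$X=\{x_1,\ldots,x_s\}\subset\C^3$, put
\begin{equation}
 \varphi_x(\omega)=e^{i\kappa\omega\cdot x},\quad \omega\in\Sph,\qquad
 \Phi_X=(\varphi_{x_1},\ldots,\varphi_{x_s}),\qquad
 U_X=\spn_j\varphi_{x_j}.
\end{equation}
The dot product is bilinear. Physical targets are real, but complex atoms
satisfy the same equations and must be allowed in a converse. A
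\emph{frame} is a row $Q$ of $s$ linearly independent functions. To the
frame $Q=\Phi_XR$ one attaches the matrices
\begin{equation}\label{eq:model}
 \Psi_r=R^{-1}D_r(X)R,\qquad D_r(X)=\diag(x_{1,r},\ldots,x_{s,r}),
 \qquad r=1,2,3.
\end{equation}
Write $\Psi_\alpha=\sum_r\alpha_r\Psi_r$ and
$\cL_i=-i(e_i\times\omega)\cdot\nabla_{\Sph}$. Then $Q$ satisfies the
\emph{generator equations}
\begin{equation}\label{eq:gen}
 \cL_iQ=\kappa Q\Psi_{e_i\times\omega},\qquad i=1,2,3,
\end{equation}
abbreviated $\cL Q=\kappa\cB_Q\Psi$. Given an arbitrary frame, the
algorithm minimizes the residual
\begin{equation}\label{eq:res}
 \rho(Q,\Psi)=\|\kappa^{-1}\cL Q-\cB_Q\Psi\|_{L^2}
\end{equation}
over all triples $\Psi$ and diagonalizes a pencil $\Psi_\alpha$. A simple
eigenvalue, with left and right eigenvectors $\ell$ and $c$, gives the
two-sided estimate
\begin{equation}\label{eq:readout}
 z=\frac{(\ell\Psi_1c,\ \ell\Psi_2c,\ \ell\Psi_3c)}{\ell c}\in\C^3.
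\end{equation}
We say that $\Psi$ has a \emph{simple pencil} if $\Psi_\alpha$ has $s$
distinct eigenvalues for some $\alpha\in\C^3$.

Suppose that the residual vanishes. Must the matrices commute, and must
$Q$ span some $U_X$? For Fourier data on an open subset of $\R^3$, equality
of mixed derivatives gives $Q[\Psi_r,\Psi_t]=0$, and commutativity is
immediate. The sphere has only two tangent directions, and the same
argument gives only
\begin{equation}\label{eq:curv}
 Q(\omega)\Omega(\omega)=0,\qquad
 \Omega=\omega_1[\Psi_2,\Psi_3]+\omega_2[\Psi_3,\Psi_1]
       +\omega_3[\Psi_1,\Psi_2].
\end{equation}
This relation does admit noncommuting solutions. We show that they are
nevertheless elementary functions, and that they always produce a repeated
eigenvalue in every pencil. The reason lies in the complex sphere, which
carries two families of straight lines. Along each line, \eqref{eq:gen} is
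an ordinary differential equation with constant coefficients.
Table~\ref{tab:summary} lists what the different tests establish.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}p{0.42\textwidth}p{0.52\textwidth}@{}}
\toprule
Hypothesis on the frame & Consequence\\
\midrule
Zero residual & Finite sum of multipoles with complex centers\\
Zero residual, simple pencil & Commuting matrices and a complex point cloud\\
Zero residual, injective block $\cB_Q$ & Noncommutativity and false targets
remain possible\\
Zero guarded residual, simple pencil, full rank in low degrees &
Commuting matrices; Bessel--Neumann mixtures at real nonzero targets\\
\bottomrule
\end{tabular}
\caption{What the generator equations certify.}
\label{tab:summary}
\end{table}

\section{Related literature and contributions}

ESPRIT was introduced by Roy and Kailath \cite{RK}. In several dimensions
the coordinates are paired by a joint decomposition \cite{HN}, for which
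He, Kressner, and Plestenjak \cite{HKP} analyze random pencils and the
estimate \eqref{eq:readout}. Stability results, such as those of Huang and
Liu \cite{HL} for ESPRIT and of Fannjiang and Nguyen \cite{FN} for
spherical MUSIC, start from data near a true signal. Here no underlying
signal is assumed.

Equations \eqref{eq:gen} and their guarded harmonic form are due to
Fannjiang \cite{F}. He proves that $\cB_Q$ is injective for every real
cloud, so that the method recovers \eqref{eq:model}. He also derives a
Maurer--Cartan relation from the commutativity of the exact matrices and
proposes the commutators as a numerical check. The reverse implication is
not considered there.

The flat counterpart of our structure theorem is classical:
finite-dimensional translation-invariant spaces consist of exponential
polynomials \cite{AK}. On curved hypersurfaces, Foschi \cite{Fo} and
Charalambides \cite{Ch} characterize exponentials by a restricted
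Cauchy--Pexider equation. Those results are scalar, so commutativity does
not arise. We know of no earlier description of the solutions of
\eqref{eq:gen} for general matrices.

Several of our tools have precedents. Quasipolynomial dependence on
individual variables is studied in \cite{R1,R2}, and our passage from two
one-variable expansions to a bi-affine exponent is in that spirit. The
parametrization of null vectors by quadratic polynomials is standard in
minitwistor theory \cite{Hi}. El Badia and Nara \cite{EN} use a null
direction to recover Helmholtz point sources. Spherical Hankel
coefficients, which appear in Section~\ref{sec:guard}, are the model used
for distance estimation by Herzog and Habets \cite{HH}.

\subsection{Contributions of this paper}

\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item \textbf{Structure of exact solutions.}
For arbitrary matrices, a solution on a connected open aperture is a sum of
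at most $s$ multipoles of degree less than $s$, with complex centers
(Theorem~\ref{thm:structure}).

\item \textbf{Certification by one pencil.}
A frame with zero residual and a simple pencil has the form $\Phi_XR$, with
$X\subset\C^3$ and $\Psi$ given by \eqref{eq:model}
(Theorem~\ref{thm:converse}). On the sphere or a cap, the conclusion is
Lipschitz stable at fixed wavenumber, for bounded matrices with a fixed
spectral gap (Theorem~\ref{thm:stable}).

\item \textbf{Noncommuting solutions.}
Frames with zero residual, injective block, and noncommuting matrices exist
for $s=4$ and for no smaller $s$. For infinitely many $s$ they form
families of dimension asymptotic to $s^2/2$. A simple eigenvalue of such a
solution can report a false target
(Propositions~\ref{prop:four}--\ref{prop:false}).

\item \textbf{Finite cutoff.}
Zero guarded residual and a simple pencil force commutativity when the
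degrees up to $K-3s(s+1)$ have rank $s$. For real nonzero targets we
determine all such frames (Theorem~\ref{thm:guard}).
\end{enumerate}

\subsection{Organization.}
Section~\ref{sec:structure} proves the structure theorem, and
Section~\ref{sec:pencil} deduces the converse and its stability.
Section~\ref{sec:noncomm} constructs the noncommuting solutions.
Section~\ref{sec:guard} treats the guarded system, and
Section~\ref{sec:end} concludes. The appendices prove commutativity in low
dimension and at a finite cutoff.

\section{Multipole structure of exact solutions}\label{sec:structure}

We first express the generator equations in coordinates adapted to the two
families of complex lines. We then integrate in the two possible orders and
compare the results.

Let $\cH_k$ be the space of spherical harmonics of degree at most $k$, that
is, of polynomials of degree at most $k$ restricted to $\Sph$. A
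\emph{multipole} centered at $x$ is a product $\varphi_xp$ with $p$
polynomial. It is a combination of derivatives of $\varphi_x$ with respect
to $x$. Put $A_r=i\kappa\Psi_r$ and $A(\beta)=\sum_r\beta_rA_r$. The fields
$e_i\times\omega$ span the tangent plane, so a row $q$ satisfies
\eqref{eq:gen} if and only if
\begin{equation}\label{eq:pfaff}
 dq=q\,A(d\omega).
\end{equation}
Exterior differentiation of \eqref{eq:pfaff} gives \eqref{eq:curv}. Unless
$q$ is called a frame, its entries may be dependent.

Let $\Sigma=\{\omega\in\C^3:\omega\cdot\omega=1\}$, and define
\[
 n(u,v)=\bigl(1-uv,\ i(1+uv),\ u+v\bigr),\qquad n(v)=n(v,v).
\]
The part of $\Sigma$ where $\omega_1-i\omega_2\ne0$ has coordinates
$u\ne v$, with
\begin{equation}\label{eq:chart}
 \omega=\frac{n(u,v)}{u-v}
 =\frac{n(v)}{u-v}+\frac{n'(v)}2
 =\frac{n(u)}{u-v}-\frac{n'(u)}2 .
\end{equation}
We use two consequences. First, $\cH_1=(u-v)^{-1}\spn\{1,u,v,uv\}$. Taking
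products gives
\begin{equation}\label{eq:bidegree}
 \cH_k=\bigl\{(u-v)^{-k}\pi(u,v):\ \pi\text{ polynomial},\
 \deg_u\pi\le k,\ \deg_v\pi\le k\bigr\}.
\end{equation}
Second, let $p$ have exact degree $k$, with leading homogeneous harmonic
part $Y$. In the variables $t=1/(u-v)$ and $v$,
\begin{equation}\label{eq:lead}
 p=t^k\sigma(v)+(\text{lower powers of }t),\qquad
 \sigma(v)=Y(n(v))\not\equiv0.
\end{equation}
Indeed, the multiples of the vectors $n(v)$ are dense in the null cone, and
a nonzero harmonic polynomial is not divisible by $\omega\cdot\omega$. In
particular, multiplication by $\omega_r$ raises the exact degree by one.

The next lemma is classical and goes back to Liouville; compare \cite{Ro}.

\begin{lemma}\label{lem:indep}
Let $a_j$ and $E_j$, $1\le j\le m$, be holomorphic algebraic functions on a
connected open subset of $\C^2$. Suppose that no difference $E_j-E_k$,
$j\ne k$, is constant. If $\sum_ja_je^{E_j}=0$, then every $a_j$ is zero.
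\end{lemma}
\begin{proof}
Take a shortest nontrivial relation, so that $m\ge2$, and shrink the domain
until no $a_j$ has a zero. Divide by $a_1e^{E_1}$ and differentiate. By
minimality, $a_2a_1^{-1}e^{E_2-E_1}$ is constant. Thus $dE=dh/h$ for
$E=E_2-E_1$ and $h=a_1/a_2$. On a generic complex line, $E$ is nonconstant,
and $E$ and $h$ continue to meromorphic functions on a compact Riemann
surface. At a pole of $E$, the form $dE$ has a pole of order at least two.
This is impossible because $dh/h$ has only simple poles.
\end{proof}

By analytic continuation, multipoles with different centers are therefore
independent on every nonempty open subset of $\Sph$.

\begin{theorem}\label{thm:structure}
Let $\Psi_1,\Psi_2,\Psi_3\in\C^{s\times s}$ be arbitrary, and let
$\Gamma\subset\Sph$ be nonempty, open, and connected. Every row
$q\in H^1_{\rm loc}(\Gamma)$ satisfying \eqref{eq:gen} has a unique
representation
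\begin{equation}\label{eq:multi}
 q=\sum_{j=1}^m\varphi_{x_j}p_j,\qquad m\le s,
\end{equation}
with distinct $x_j\in\C^3$ and nonzero rows $p_j$ whose entries lie in
$\cH_{s-1}$. Each summand satisfies \eqref{eq:gen} on the whole sphere.
\end{theorem}

\begin{proof}
Repeated use of \eqref{eq:pfaff} shows that $q$ is smooth. In a
real-analytic chart $y\mapsto\omega(y)$, restrict \eqref{eq:pfaff} to the
segment from $0$ to $y$. This is a linear ordinary differential equation
whose coefficients are holomorphic in $y$ near $0\in\C^2$. Hence $q$ is
real analytic on $\Gamma$. It extends to a holomorphic solution on a
connected neighborhood in $\Sigma$ of a point of $\Gamma$.

Put $N(v)=A(n(v))$. By \eqref{eq:chart}, the equation there becomes
\[
 \partial_uq=-\frac{qN(v)}{(u-v)^2},\qquad
 \partial_vq=\frac{qN(u)}{(u-v)^2}.
\]
The eigenvalues and spectral projections of $N$ are algebraic functions,
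locally holomorphic outside a finite set. In the neighborhood, choose a
small bidisc centered at $(u_0,v_0)$ whose factors are disjoint and avoid
this set. With $q_0=q(u_0,v_0)$, integration in the two orders gives
\begin{align}
 q&=q_0\exp\Bigl[\Bigl(\frac1{u_0-v}-\frac1{u_0-v_0}\Bigr)N(u_0)\Bigr]
       \exp\Bigl[\Bigl(\frac1{u-v}-\frac1{u_0-v}\Bigr)N(v)\Bigr],
       \label{eq:first}\\
 q&=q_0\exp\Bigl[\Bigl(\frac1{u-v_0}-\frac1{u_0-v_0}\Bigr)N(v_0)\Bigr]
       \exp\Bigl[\Bigl(\frac1{u-v}-\frac1{u-v_0}\Bigr)N(u)\Bigr].
       \label{eq:second}
\end{align}
Expand each matrix exponential by its Jordan decomposition. Formula
\eqref{eq:first} becomes a finite sum of terms $ae^E$, with $a$ an
algebraic row and $E$ an algebraic function. In each term,
\begin{equation}\label{eq:prop}
 (u-v)E\ \text{ and }\ (u-v)^{s-1}a\ \text{ are polynomials in $u$ of
 degrees at most $1$ and $s-1$,}
\end{equation}
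with coefficients depending on $v$. Property \eqref{eq:prop} is preserved
when we merge terms whose exponents differ by a constant. Formula
\eqref{eq:second} gives a second such sum, for which \eqref{eq:prop} holds
in the variable $v$.

By Lemma~\ref{lem:indep}, the two merged sums have the same nonzero terms.
Each term therefore has property \eqref{eq:prop} in both variables. By
Lagrange interpolation, a function that is a polynomial of bounded degree
in each variable separately is a polynomial. Now \eqref{eq:bidegree} shows
that $E\in\cH_1$ and that the entries of $a$ lie in $\cH_{s-1}$. Thus
$E=i\kappa\omega\cdot x+\text{const}$ for some $x\in\C^3$. This proves
\eqref{eq:multi} on the bidisc, and analytic continuation proves it on
$\Gamma$.

Uniqueness follows from Lemma~\ref{lem:indep}. The residual of the $j$th
summand is a multipole centered at $x_j$, so the same lemma shows that it
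vanishes identically. The summands are then independent solutions of
\eqref{eq:pfaff}. A solution is determined by its value at one point, so
$m\le s$.
\end{proof}

\section{Simple pencils and point clouds}\label{sec:pencil}

The centers in \eqref{eq:multi} can be seen in the spectrum of every
pencil, even when the matrices do not commute. The following proposition
also shows how a pencil distinguishes an atom from a higher multipole.

\begin{proposition}\label{prop:double}
Let $\varphi_xp$ satisfy \eqref{eq:gen}, where $p$ is a nonzero polynomial
row. For every $\alpha\in\C^3$, the number $\alpha\cdot x$ is an eigenvalue
of $\Psi_\alpha$. If $p$ is not constant, its algebraic multiplicity is at
least two.
\end{proposition}

\begin{proof}
Replacing $\Psi_r$ by $\Psi_r-x_rI$, we may assume $x=0$. Expand $p$ as in
\eqref{eq:lead}, where $\sigma$ is now a row. Since
$\omega=tn(v)+n'(v)/2$, equation \eqref{eq:pfaff} reads
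\[
 \partial_tp=pA(n),\qquad
 \partial_vp=p\bigl(tA(n')+\tfrac12A(n'')\bigr).
\]
The coefficient of $t^k$ in the first equation gives $\sigma A(n)=0$. The
coefficient of $t^{k+1}$ in the second gives $\sigma A(n')=0$. The vectors
$n$ and $n'$ span the plane bilinearly orthogonal to $n$. Hence
\begin{equation}\label{eq:symbol}
 \sigma(v)A(\beta)=0\qquad\text{whenever }\beta\cdot n(v)=0.
\end{equation}
The vector $n(u,v)$ is orthogonal to both $n(u)$ and $n(v)$, so
\[
 \sigma(u)A(n(u,v))=\sigma(v)A(n(u,v))=0.
\]
The multiples of $n(u,v)$, with $(u,v)$ generic, are dense in $\C^3$.
Therefore $A(\alpha)$ is singular for every $\alpha$. This proves the first
assertion.

If $\sigma(u)$ and $\sigma(v)$ are independent for generic $(u,v)$, the
same argument shows that every $A(\alpha)$ has corank at least two.
Otherwise all values of $\sigma$ are multiples of one row $\ell\ne0$. The
vectors $n(v)$ span $\C^3$, so \eqref{eq:symbol} gives $\ell A_r=0$ for all
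$r$. The matrices then act on the quotient of the row space by $\C\ell$,
and the image of $p$ is a polynomial solution there. If this image is zero,
then $dp=pA(d\omega)=0$ and $p$ is constant. If it is nonzero, the first
assertion supplies a zero eigenvalue on the quotient, in addition to the
one carried by $\ell$.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $\Gamma\subset\Sph$ be nonempty, open, and connected, and suppose that
$\Psi$ has a simple pencil. Then every $H^1_{\rm loc}$ row solution of
\eqref{eq:gen} on $\Gamma$ is a sum of terms $\varphi_x\ell$, where $\ell$
is a constant row and $\ell\Psi_r=x_r\ell$ for $r=1,2,3$. If some solution
$Q$ is a frame, then
\[
 Q=\Phi_XR,\qquad \Psi_r=R^{-1}D_r(X)R,
\]
for $s$ distinct points $X\subset\C^3$ and an invertible $R$. In
particular, the matrices commute and the estimates \eqref{eq:readout} are
the points of $X$.
\end{theorem}

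\begin{proof}
By Proposition~\ref{prop:double}, each $p_j$ in \eqref{eq:multi} is
constant. Substitution in \eqref{eq:pfaff} gives $p_j\Psi_\tau=(\tau\cdot
x_j)p_j$ for all tangent vectors $\tau$, and these span $\R^3$. If $Q$ is a
frame, the matrix $R$ with rows $p_1,\ldots,p_m$ has rank $s$. Hence $m=s$,
and $R\Psi_r=D_r(X)R$.
\end{proof}

No rank condition on $\cB_Q$ is used. The algorithm of
\cite[Section~7]{F} already rejects pencils whose eigenvalues are not
separated. At zero continuous residual, that rule makes the commutator
check redundant. The cloud is physical exactly when the estimates
\eqref{eq:readout} are real.

\begin{remark}
The theorem has no counterpart on an arc of the unit circle in $\R^2$.
There \eqref{eq:pfaff} is an ordinary differential equation and is solvable
for every pair $\Psi_1,\Psi_2$. Take $2\times2$ matrices with a simple
pencil and no common left eigenvector. They do not commute. Every nonzero
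solution is a frame, since a solution with dependent entries would be a
scalar function times a common left eigenvector.
\end{remark}

\subsection{Stability of the certificate}

We next allow a nonzero residual. All norms and projections are taken on
the aperture $\Gamma$. By \cite[Theorem~5.1]{F}, whose proof is pointwise,
$\kappa\rho$ equals the $L^2$ norm of $dQ-QA(d\omega)$.

\begin{theorem}\label{thm:stable}
Let $\Gamma$ be the sphere or an open spherical cap, and fix $s$, $\kappa$,
$M$, and $\delta>0$. There is a constant $C=C(\Gamma,s,\kappa,M,\delta)$
with the following property. Let $Q\in H^1(\Gamma)$ be an
$L^2$-orthonormal frame with span $U$, and let $\|\Psi_r\|_2\le M$. Suppose
that, for a unit vector $\alpha\in\C^3$, the $s$ eigenvalues of
$\Psi_\alpha$ are pairwise at least $\delta$ apart. Let $Z\subset\C^3$
consist of the corresponding estimates \eqref{eq:readout}. Then
\begin{equation}\label{eq:stable}
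 \|P_U-P_{U_Z}\|+\max_{r,t}\|[\Psi_r,\Psi_t]\|_2\le C\rho(Q,\Psi),
\end{equation}
where $P$ denotes orthogonal projection.
\end{theorem}

\begin{proof}
The points of $Z$ are distinct because the numbers $\alpha\cdot z_j$ are
the eigenvalues. Suppose that \eqref{eq:stable} fails with $C=\nu$ for data
$Q^\nu,\Psi^\nu,\alpha^\nu$, $\nu=1,2,\ldots$. The left side is bounded, so
$\rho_\nu\to0$ and $Q^\nu$ is bounded in $H^1$. By the Rellich theorem, a
subsequence of the data converges, with $Q^\nu\to Q$ in $L^2$. The limit is
an orthonormal solution whose pencil $\Psi_\alpha$ is simple.
Theorem~\ref{thm:converse} gives $Q=\Phi_XR$.

Choose eigenvector matrices $V^\nu\to R^{-1}$ for the pencils, and suppress
the index $\nu$. The entries $f_j$ of $Q^\nu V^\nu$ tend to
$\varphi_{x_j}$ in $L^2$. The diagonal entries of the three matrices
$V^{-1}\Psi_rV$ form the vectors $z_j\to x_j$. Their $(k,j)$ entries, for
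$k\ne j$, form vectors $o_{kj}\in\C^3$ with $\alpha^\nu\cdot o_{kj}=0$. The
$j$th column of the equation is
\begin{equation}\label{eq:column}
 d\Bigl(\frac{f_j}{\varphi_{z_j}}\Bigr)
 =i\kappa\sum_{k\ne j}\frac{f_k}{\varphi_{z_j}}\,o_{kj}\cdot d\omega
  +O_{L^2}(\rho_\nu).
\end{equation}

We claim that $\epsilon_\nu=\max|o_{kj}|$ is $O(\rho_\nu)$. Otherwise, along
a subsequence, $\rho_\nu/\epsilon_\nu\to0$ and
$o_{kj}/\epsilon_\nu\to b_{kj}$, with some $b_{kj}\ne0$. Divide
\eqref{eq:column} by $\epsilon_\nu$. An $L^2$ limit of exact forms is
closed, so $\sum_{k\ne j}\varphi_{x_k-x_j}b_{kj}\cdot d\omega$ is closed.
That is,
\[
 \sum_{k\ne j}\varphi_{x_k-x_j}\;
 \omega\cdot\bigl((x_k-x_j)\times b_{kj}\bigr)=0 .
\]
By Lemma~\ref{lem:indep}, each $b_{kj}$ is a multiple of $x_k-x_j$. But
$\alpha\cdot b_{kj}=0$ and $\alpha\cdot(x_k-x_j)\ne0$. Thus all $b_{kj}$
vanish, which proves the claim.

The commutators are now $O(\rho_\nu)$. The Poincar\'e inequality and
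\eqref{eq:column} give $f_j=c_j\varphi_{z_j}+O_{L^2}(\rho_\nu)$ for
constants $c_j$. Both families converge to the independent functions
$\varphi_{x_j}$, so the projections onto their spans differ by
$O(\rho_\nu)$. This contradicts the choice of the sequence.
\end{proof}

The proof does not give a numerical value for $C$. Dependence on $\kappa$
cannot be avoided. In the one-atom example of \cite[Appendix~D]{F}, an atom
at $x$ is perturbed by one at $x'$ through an angle with sine
$\eta\in(0,1)$. As $\kappa\to\infty$, the estimate tends to
$x+\eta^2(x'-x)$, so the left side of \eqref{eq:stable} tends to one. The
residual tends to $\sqrt{2/3}\,\eta\sqrt{1-\eta^2}\,|x'-x|$, which is small
with $\eta$.

\section{Noncommuting solutions}\label{sec:noncomm}

We now show that injectivity of the block is not a substitute for a simple
pencil. The aperture is the whole sphere. If $Q$ spans $U$, we regard $A_r$
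as the operator $Qc\mapsto QA_rc$ on $U$. Then \eqref{eq:pfaff} says that
\[
 df=\sum_r(A_rf)\,d\omega_r,\qquad f\in U.
\]
Thus $U$ admits a solution $\Psi$ precisely when each $f\in U$ has
$df=F\cdot d\omega$ for some $F\in U^3$. Since $\omega\cdot d\omega=0$, a
radial field $g\omega$ may be added to $F$. The block $\cB_Q$ acts on $U^3$
by $F\mapsto\omega\times F$. It is injective precisely when $U^3$ contains
no nonzero radial field. We call a subspace with both properties a
\emph{full-rank solution}. Its triple $\Psi$ is unique and is the
least-squares output of the algorithm.

\begin{proposition}\label{prop:four}
For $s\le3$, the matrices commute whenever a frame satisfies
\eqref{eq:gen}. For $s=4$ and any $a\ne0$, the space
\[
 U=\spn\{1,\ \omega_1,\ \omega_2,\ \omega_3+e^{a\omega_3}\}
\]
is a full-rank solution whose matrices do not commute.
\end{proposition}

\begin{proof}
The first assertion is proved in Appendix~\ref{app:three}. For the second,
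put $f=\omega_3+e^{a\omega_3}$. Using $\omega\cdot d\omega=0$, we find
\[
 df=(1+af-a\omega_3)\,d\omega_3
   =a\omega_1\,d\omega_1+a\omega_2\,d\omega_2+(1+af)\,d\omega_3 .
\]
The other three basis functions have constant coefficients $F$. Hence $U$
is a solution, with $A_1A_3f=a^2\omega_1$ and $A_3A_1f=0$.

Suppose that $F\in U^3$ is radial, and let $b\in\C^3$ be its coefficient of
$f$. Lemma~\ref{lem:indep} gives $\omega\times b\equiv0$, so $b=0$. Then
$F=g\omega$ has degree at most one, and the polynomial $g=\omega\cdot F$ is
constant. Since $\omega_3\notin U$, we have $g=0$.
\end{proof}

The point clouds depend on $3s$ parameters. The noncommuting solutions can
depend on many more.

\begin{proposition}\label{prop:family}
Let $k$ be a positive multiple of $3$, and put $s=(k+1)^2-k^2/3$. The
full-rank solutions with noncommuting matrices contain a nonempty
Zariski-open set of $s$-dimensional subspaces of $\cH_k$. This set has
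complex dimension $sk^2/3\sim s^2/2$.
\end{proposition}

\begin{proof}
Write $U=\ker\Lambda$, with $\Lambda:\cH_k\to\C^{k^2/3}$ surjective.
Consider
\begin{equation}\label{eq:gauge}
 \cH_{k-1}\longrightarrow(\C^{k^2/3})^3,\qquad
 g\longmapsto\bigl(\Lambda(\omega_rg)\bigr)_{r=1}^3 .
\end{equation}
Both spaces have dimension $k^2$, so invertibility is a Zariski-open
condition on $U$. To see that it can hold, choose $k^2$ generic points of
$\Sph$ and divide them into triples. No nonzero $g\in\cH_{k-1}$ vanishes at
all of them, and each triple is a basis of $\R^3$. Let each component of
$\Lambda$ be the sum of the evaluations at one triple. If
$\Lambda(g\omega)=0$, then $g$ vanishes on every triple, so $g=0$.

Assume that \eqref{eq:gauge} is invertible. Each $f\in U$ has
$df=G\cdot d\omega$ with $G\in\cH_{k-1}^3$, and there is a
$g\in\cH_{k-1}$ for which $G+g\omega\in U^3$. A radial field in $\cH_k^3$
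has the form $g\omega$ with $g\in\cH_{k-1}$, so none but zero lies in
$U^3$. Thus $U$ is a full-rank solution. If its matrices commute, a common
eigenvector is both an exponential and a polynomial, hence a constant. It
remains to impose the nonempty open condition $1\notin U$.
\end{proof}

A simple eigenvalue, considered on its own, need not correspond to a
center.

\begin{proposition}\label{prop:false}
For every $y\in\R^3\setminus\{0\}$ there is an eight-dimensional full-rank
solution $U\subset\cH_3$ for which $\Psi_y$ has a simple eigenvalue with
two-sided estimate $y$. The only multipole center of $U$ is the origin.
\end{proposition}

\begin{proof}
After a rotation, $y=\tau e_3$ with $\tau>0$. Put
$w=\omega_1+i\omega_2$, $\zeta=\omega_3$, $b=4i/(\kappa\tau)$, and
$c=-2/b$. Define
\[
 U=\spn\{1,\ \zeta,\ \zeta^2,\ w,\ w^2,\ w^3,\ f_1,\ f_2\},\qquad
 f_1=w(\zeta^2+b\zeta),\qquad f_2=w^2\zeta .
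\]
Ordinary differentiation of the first six functions gives coefficients in
$U$. The relations $w\bar w=1-\zeta^2$ and
$\bar w\,dw+w\,d\bar w+2\zeta\,d\zeta=0$ give
\begin{align*}
 df_1&=(2\zeta^2+b\zeta-1)\,dw-w^2\,d\bar w+bw\,d\zeta,\\
 df_2&=c(w-f_1)\,dw+cw^3\,d\bar w+(w^2+2cf_2)\,d\zeta .
\end{align*}
Hence $U$ is a solution. In the displayed basis, $A_3$ is triangular, and
its only nonzero diagonal entry is $2c=i\kappa\tau$. Thus $\tau$ is a
simple eigenvalue of $\Psi_3$. The operator $A_3$ preserves azimuthal
order, and the left and right eigenvectors are supported in order two. The
operators $A_1$ and $A_2$ change the order by $\pm1$. The estimate
\eqref{eq:readout} is therefore $(0,0,\tau)$.

It remains to exclude a nonzero radial field $g\omega\in U^3$. Since $U$ is
invariant under rotations about $e_3$, we may take $g$ of a single order
$m$. The functions $g\bar w$, $g\zeta$, and $gw$ lie in $U$, whose orders
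are $0,\ldots,3$. So $m\in\{1,2\}$ and $g=w^m\gamma(\zeta)$. The condition
$g\bar w=w^{m-1}(1-\zeta^2)\gamma\in U$ forces $\gamma$ to be constant. For
$m=1$ we would get $w\zeta\in U$, and for $m=2$ we would get
$w(1-\zeta^2)\in U$. Both are false, since $b\ne0$.
\end{proof}

\begin{remark}
Noncommuting full-rank solutions do not arise from colliding targets.
Suppose that frames $Q^\nu=\Phi_{X^\nu}R^\nu$ converge in $L^2$ to the
frame $Q$ of a full-rank solution. Pair their equations with the smooth
columns of $\cB_Q$, and move the derivatives onto those columns. Since
$\cB_Q^*\cB_{Q^\nu}$ tends to an invertible matrix, $\Psi^\nu\to\Psi$.
Hence the limiting matrices commute.
\end{remark}

\section{Guarded harmonic solutions}\label{sec:guard}

In computations the equations are imposed only through a finite degree.
Let $\Pi_d$ be the orthogonal projection onto $\cH_d$. For a row $Q$ with
entries in $\cH_{K+1}$, the guarded system of \cite[Theorem~6.1]{F} is
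\begin{equation}\label{eq:guard}
 \Pi_K\bigl(\cL_iQ-\kappa Q\Psi_{e_i\times\omega}\bigr)=0,\qquad i=1,2,3.
\end{equation}
It still certifies commutativity, but it accepts one additional radial
function at each real nonzero target. Below, $j_\ell$ and $y_\ell$ are the
spherical Bessel and Neumann functions, and $P_\ell$ is the Legendre
polynomial.

\begin{theorem}\label{thm:guard}
Let $K\ge3s(s+1)$, and let $Q$ and $\Psi$ satisfy \eqref{eq:guard}. Suppose
that $\Psi$ has a simple pencil and that the $s$ entries of
$\Pi_{K-3s(s+1)}Q$ are linearly independent.
\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item The matrices commute. Thus $\Psi_r=R^{-1}D_r(X)R$ for $s$ distinct
points $X\subset\C^3$.
\item If $x_j\in\R^3\setminus\{0\}$, then the $j$th entry of $QR^{-1}$ is
\begin{equation}\label{eq:neumann}
 \sum_{\ell=0}^{K+1}(2\ell+1)i^\ell
 \bigl[a_j\,j_\ell(\kappa|x_j|)+b_j\,y_\ell(\kappa|x_j|)\bigr]
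 P_\ell\Bigl(\omega\cdot\frac{x_j}{|x_j|}\Bigr)
\end{equation}
for some $a_j,b_j\in\C$.
\end{enumerate}
Conversely, for any real nonzero points and any $a_j,b_j$, the functions
\eqref{eq:neumann} satisfy \eqref{eq:guard} with $\Psi_r=D_r(X)$.
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:guard}. For the rest, it suffices
to solve the scalar system for a function $\theta\in\cH_{K+1}$, with
$x=|x|e_3\ne0$. Put $\xi=\kappa|x|$, $w=\omega_1+i\omega_2$, and
$\zeta=\omega_3$.

The system separates by azimuthal order. Consider the component $\theta_m$
of order $m\ne0$. The third equation is $\Pi_K\cL_3\theta_m=0$, so
$\theta_m$ is a multiple of $Y_{K+1}^m$. The other two equations then give
$\Pi_K(w\theta_m)=\Pi_K(\bar w\theta_m)=0$. But
$\Pi_K(\bar wY_{K+1}^m)\ne0$ for $m>0$, and $\Pi_K(wY_{K+1}^m)\ne0$ for
$m<0$. Hence $\theta=\sum_\ell(2\ell+1)i^\ell c_\ell P_\ell(\zeta)$.

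For such a function, the residual is
$-i(\theta'-i\xi\theta)\,\omega\times e_3$. Its projection vanishes if and
only if
\[
 \int_{-1}^1(\theta'-i\xi\theta)(1-\zeta^2)P_\ell'\,d\zeta=0,
 \qquad 1\le\ell\le K.
\]
Integrate the first term by parts and use the Legendre equation. In the
second, use
$(2\ell+1)(1-\zeta^2)P_\ell'=\ell(\ell+1)(P_{\ell-1}-P_{\ell+1})$. The
conditions become
\[
 (2\ell+1)c_\ell=\xi(c_{\ell-1}+c_{\ell+1}),\qquad 1\le\ell\le K.
\]
The solutions of this recurrence are spanned by $j_\ell(\xi)$ and
$y_\ell(\xi)$.
\end{proof}

The case $b_j=0$ is a truncated atom. The case $b_j=ia_j$ gives the
spherical Hankel coefficients of an outgoing wave from $x_j$, expanded
about the origin. Thus the guarded solve returns the same locations for
both models, and for mixtures of them, whenever its block has full rank.
Its residual cannot tell the models apart.

By \cite[Theorem~6.6]{F}, the degrees up to $s+1$ have rank $s$ for a
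generic real cloud in the unit ball. The rank hypothesis therefore holds
for such clouds once $K\ge3s(s+1)+s+1$. It cannot simply be omitted. Take
\[
 Q=(w^{K+1},\bar w^{K+1}),\qquad
 \Psi_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
 \Psi_2=\begin{pmatrix}0&i\\-i&0\end{pmatrix},\qquad \Psi_3=0.
\]
Here $\Pi_K\cL_iQ=0$, and $\Pi_K(\omega\,w^{K+1})$ is parallel to
$(1,i,0)$. It follows that \eqref{eq:guard} holds. The pencil $\Psi_1$ is
simple, but the matrices do not commute.

\section{Conclusion and prospects}\label{sec:end}

The continuous generator equations have no solutions other than finite sums
of multipoles. Among frames with zero residual, one simple pencil singles
out the complex point clouds. Full rank of the block does not, and neither
does the simplicity of an individual eigenvalue. The separation test in the
algorithm is thus a test of the model as well as a safeguard for the
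eigenvector calculation.

Two quantitative questions remain open. We have no explicit constant in
Theorem~\ref{thm:stable}, and we do not know whether the loss of $3s(s+1)$
degrees in Theorem~\ref{thm:guard} can be made linear in $s$. It would also
be of interest to find a converse for the paired-circle identities of
\cite{F}, where a separate matrix is fitted to each chord.

\appendix

\section{Commutativity in dimension at most three}\label{app:three}

\begin{proof}[Proof of the first assertion of Proposition~\ref{prop:four}]
Let $s\le3$, and let $p\ne0$ be a polynomial solution of \eqref{eq:pfaff}.
We first show that the $A_r$ have a common left null vector. If $p$ is
constant, it is such a vector. Otherwise \eqref{eq:symbol} gives a rational
row $g(v)$ with
\[
 \sigma(v)A_r=n_r(v)g(v),\qquad r=1,2,3.
\]
If $g=0$, any nonzero value of $\sigma$ will do.

Suppose instead that $\gamma=gc\not\equiv0$ for some constant column $c$.
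The three functions $\sigma A_rc=\gamma n_r$ are independent. Hence $s=3$,
and the entries of $\sigma$ form a basis of $\gamma\spn\{n_1,n_2,n_3\}$.
For every column $c'$, the functions $n_r\,gc'=\sigma A_rc'$ lie in this
space. Multiplication by $gc'/\gamma$ therefore preserves
$\spn\{n_1,n_2,n_3\}$. It has an eigenvector there, so $gc'/\gamma$ is
constant. We can thus choose $c'\ne0$ with $gc'\equiv0$. Independence of
the entries of $\sigma$ gives $A_rc'=0$ for all $r$, so $pc'$ is constant.
Since $p$ has positive degree, $\sigma c'=0$. This contradicts the same
independence.

Pass to the quotient by the common null vector. If the image of $p$ is
nonzero, repeat the argument once. In dimension at most one, a polynomial
solution is constant. We obtain
\[
 p=p_0+h_1\ell_1+h_2\ell_2,\qquad
 \ell_1A_r=0,\qquad \ell_2A_r\in\C\ell_1,
\]
with scalar polynomials $h_1,h_2$ and constant rows $p_0,\ell_1,\ell_2$,
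some possibly zero. Thus each $p[A_r,A_t]$ is constant. Equation
\eqref{eq:curv}, applied to $p$, then forces $p[A_r,A_t]=0$.

Now let $Q$ be a frame solving \eqref{eq:gen}. Apply this result to each
$p_j$ in \eqref{eq:multi}, with the shifted matrices $\Psi_r-x_{j,r}I$.
Shifting does not change the commutators. Summation gives
$Q[\Psi_r,\Psi_t]=0$, and the entries of $Q$ are independent.
\end{proof}

\section{Proof of commutativity at a finite cutoff}\label{app:guard}

We differentiate the relation \eqref{eq:curv} and keep track of the degrees
through which its consequences remain valid. Write $f\equiv_d0$ if
$\Pi_df=0$. In that case,
\begin{equation}\label{eq:rules}
 \cL_if\equiv_d0,\qquad hf\equiv_{d-k}0\quad\text{for }h\in\cH_k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:guard}\textup{(i)}]
Suppose that the matrices do not commute, so that $\Omega\not\equiv0$. Let
$\cZ\subset\C^s$ be the space of columns annihilated by all common left
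eigenvectors of the $\Psi_r$. It is invariant under each $\Psi_r$. It
contains the ranges of the commutators, so $\cZ\ne0$. Put $e=s(s+1)/2$. We
shall show that $Qc\equiv_{K-6e}0$ for all $c\in\cZ$, contrary to the rank
hypothesis.

\smallskip
\noindent\emph{Step 1: differentiated curvature relations.}
Put $F_i=\kappa\Psi_{e_i\times\omega}$ and $E_i=\cL_iQ-QF_i$, so that
$E_i\equiv_K0$. For a column $b$ of functions, define
$\nabla_ib=\cL_ib+F_ib$. Then
\begin{equation}\label{eq:leibniz}
 \cL_i(Qb)=Q\nabla_ib+E_ib .
\end{equation}
For arbitrary matrices, the vector triple-product identities give
\[
 \cL_1F_2-\cL_2F_1=iF_3,\qquad [F_1,F_2]=\kappa^2\omega_3\Omega,
\]
and their cyclic permutations; compare \cite[Proposition~B.2]{F}. Apply
$[\cL_1,\cL_2]-i\cL_3=0$ to $Q$. By \eqref{eq:rules} and
\eqref{eq:leibniz}, $\omega_3Q\Omega\equiv_{K-1}0$, and likewise for
$\omega_1$ and $\omega_2$. Since $\sum_r\omega_r^2=1$, we get
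$Q\Omega\equiv_{K-2}0$.

Say that $b$ has \emph{order} $k$ if it is obtained from a column of
$\Omega$ by $k$ of the operators $\nabla_i$. Such a column is a polynomial
of degree at most $k+1$. Induction with \eqref{eq:leibniz} gives
$Qb\equiv_{K-2-k}0$.

Let $\cN_k$ be the span of the columns of order at most $k$ over the field
of rational functions on the sphere. If $\cN_{k+1}=\cN_k$, the product rule
shows that $\cN_k$ is invariant under all $\nabla_i$. The dimensions
therefore increase strictly until they become constant. The union $\cN$ has
a basis $b_1,\ldots,b_m$, with $1\le m\le s$, in which $b_\nu$ has order at
most $\nu-1$. Thus
\begin{equation}\label{eq:basis}
 \deg b_\nu\le\nu,\qquad Qb_\nu\equiv_{K-1-\nu}0 .
\end{equation}

\smallskip
\noindent\emph{Step 2: a polynomial annihilator.}
Let $h\in\cH_e$ be a nonzero $m\times m$ minor of $[b_1\ \cdots\ b_m]$, and
take a disc in $\Sph$ on which $h\ne0$. On this disc, Cramer's rule
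expresses each $\nabla_ib_\nu$ and each column of $\Omega$ as a smooth
combination of $b_1,\ldots,b_m$. The rows that annihilate these columns
form a bundle $W$ of rank $s-m$. The identity
\[
 \cL_i(qb_\nu)=(\cL_iq-qF_i)b_\nu+q\nabla_ib_\nu
\]
shows that the connection $q\mapsto dq-qA(d\omega)$ preserves $W$. Its
curvature is a multiple of $q\Omega$, which vanishes on $W$. By the
Frobenius theorem, $W$ is spanned by exact solutions of \eqref{eq:gen} on
the disc.

By Theorem~\ref{thm:converse}, these solutions take values in the span of
the common left eigenvectors. They therefore annihilate $\cZ$. Hence every
$c\in\cZ$ lies in the span of the $b_\nu(\omega)$ at each point of the
disc. Cramer's rule gives
\[
 hc=\sum_\nu h_\nu b_\nu,\qquad h_\nu\in\cH_{e-\nu},
\]
on the disc, and so on the sphere. By \eqref{eq:rules} and
\eqref{eq:basis},
\begin{equation}\label{eq:ann}
 hQc\equiv_{K-1-e}0\qquad\text{for all }c\in\cZ .
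\end{equation}

\smallskip
\noindent\emph{Step 3: removal of the annihilator.}
For $d\le K-e$, say that $g\in\cH_e$ has \emph{level} $d$ if
$gQc\equiv_d0$ for all $c\in\cZ$. Then $\cL_ig$ has level $d-1$. This
follows from
\[
 (\cL_ig)Qc=\cL_i(gQc)-gQF_ic-gE_ic
\]
and \eqref{eq:rules}, because $\cZ$ is invariant and $F_i$ has degree one.

Put $\cL_\pm=\cL_1\pm i\cL_2$ and $w=\omega_1+i\omega_2$. On $\cH_e$ we have
$\cL_+^{2e+1}=0$, and the kernel of $\cL_+$ consists of the polynomials in
$w$ of degree at most $e$. Applying $\cL_+$ to $h$ at most $2e$ times, we
obtain from \eqref{eq:ann} a nonzero such polynomial $\pi(w)$ of level
$K-1-3e$. Since $\cL_3w=w$ and $\cL_-w=-2\omega_3$,
\[
 \pi'(w)=\bar w\,\cL_3\pi(w)-\tfrac12\omega_3\,\cL_-\pi(w).
\]
Each differentiation of $\pi$ therefore lowers the level by at most two.
After at most $e$ differentiations we reach a nonzero constant of level
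$K-1-5e\ge K-6e$. Since $6e=3s(s+1)$, this is the required contradiction.

The matrices therefore commute. An eigenbasis of the simple pencil
diagonalizes all three, and their joint eigenvalues are distinct.
\end{proof}

\end{document}
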